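# Exploratory LQG Mean Field Games with an Unstable Mean Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider entropy-regularized LQG mean field games with $K$ sub-populations and discount rate $\rho$, in which each agent sees only its own state. The $\epsilon$-Nash theorem of Firoozi and Jaimungal assumes a stable mean field. We replace this assumption by an algebraic condition, and show that the condition is necessary when the noise is nondegenerate. If population fluctuations grow at a rate $\alpha>\rho/2$, we construct Gaussian control distributions that form an $\epsilon$-Nash equilibrium with $\epsilon$ of order $N^{-\rho/(2\alpha)}$, times an explicit logarithmic factor. Their mean-square distance from the limiting equilibrium has the same order. No policies based on own-state histories, linear or not, achieve a smaller order for this distance.

*Key words:* LQG mean field games; entropy regularization; $\epsilon$-Nash equilibrium; decentralized stabilization.

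## 1 Introduction

Mean field game (MFG) theory [9, 13] studies a game with many agents through its infinite-population limit. The limit is justified by an $\epsilon$-Nash theorem: the limiting strategies use only local information, and in the finite game no agent gains much by abandoning them.

Entropy regularization models the exploration performed in reinforcement learning. In continuous-time LQ control it leads to Gaussian policies [17], and the same is true of LQ MFGs [5, 8]. Firoozi and Jaimungal [5] treat multivariate discounted games with $K$ sub-populations, coupled through the average state and the average action. They state an $\epsilon$-Nash property with error of order $N^{-1/2}+\delta_N$, where $\delta_N$ is the error in the type proportions. One of their hypotheses is that the closed-loop mean field is stable after discounting.

This paper removes that hypothesis. An agent's optimal feedback stabilizes its own state, but it need not stabilize the population. If fluctuations grow at a rate $\alpha>\rho/2$, sampling noise reaches order one at about time $(\ln N)/(2\alpha)$. The limiting policy can then have infinite cost for every $N$, even when the limiting game has a unique solution. The discount factor at that time is $N^{-\rho/(2\alpha)}$, and we show that this is the accuracy with which the limiting equilibrium can be implemented.

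The closest quantitative results are those of Huang and Yang [10], who obtain an $O(1/N)$-Nash equilibrium for homogeneous classical LQ games, and of Liu [15], who obtains the same order for scalar entropy-regularized games with continuous types. Both concern finite horizons, where the difficulty above does not arise. The infinite-horizon $\epsilon$-Nash theorems known to us either exclude coupling in the dynamics [9, 16] or assume closed-loop stability [4, 5, 6]. Our contributions are as follows.

1. We prove the $\epsilon$-Nash property without mean field stability, against deviations that use full information (Theorem 1). In the stable case the error is $O(1/N+\delta_N^2)$, in line with [10, 15]. The critical and unstable cases are the new ones.
2. We show that the condition replacing stability is necessary (Theorem 2). For one population it holds automatically whenever the limiting game is solvable for all initial means.
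3. We prove matching lower bounds in the critical and unstable cases (Theorem 3). The bound on the distance to equilibrium covers all own-state policies. The bound on the Nash gap covers those under which one agent has little influence on the averages.

Two of our tools come from other areas. The stabilizer adapts signalling in decentralized control [1, 12], quotient fixed modes [7], and periodic simultaneous stabilization [11]. The lower bound uses an exchange argument in the spirit of Stein's method [2].

Section 2 recalls the model. Section 3 proves the $\epsilon$-Nash property, and Section 4 proves the converse results. Section 5 gives an example, and Section 6 concludes.

## 2 Overview: Exploratory LQG MFGs

### 2.1 Finite Populations

Agent $i\in\{1,\dots,N\}$ has a type $k=k(i)\in\mathfrak K=\{1,\dots,K\}$. There are $N_k$ agents of type $k$, and $\pi_k^N=N_k/N\to\pi_k>0$. Put
$$\delta_N=\max_k|\pi_k^N-\pi_k|,\qquad s=s_N=N^{-1}+\delta_N^2 .$$

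The $w^i$ are independent standard Wiener processes for a filtration $\mathbb F$. The initial states are $\mathcal F_0$-measurable, independent and square integrable. Their laws depend only on the type and have means $\xi_k$.

Let $L^2_\rho$ be the space of $\mathbb F$-progressive processes with
$$\|f\|^2=\mathbb E\int_0^\infty e^{-\rho t}|f_t|^2dt<\infty,$$
where $\rho>0$, and let $\langle\cdot,\cdot\rangle$ be its inner product. A matrix is *$\rho$-stable* if all its eigenvalues have real part below $\rho/2$. Constants $c,C>0$ do not depend on $N$, on the agent, or on the policies.

Agent $i$ chooses a density $\Phi_t^i$ on $\mathbb R^m$ with finite second moment and mean $\mu_t^i$. Let $x^{(N)}$ and $\mu^{(N)}$ denote population averages. As in [5], the state $x^i_t\in\mathbb R^n$ and the cost are
$$dx_t^i=\big(A_kx_t^i+F_kx_t^{(N)}+H_k\mu_t^{(N)}+B_k\mu_t^i+b_k(t)\big)dt+D_kdw_t^i, \tag{1}$$
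$$\begin{aligned}J_i^N=\mathbb E\int_0^\infty e^{-\rho t}\Big[&\tfrac12|x_t^i-y_t|_{Q_k}^2+\eta_k^\top(x_t^i-y_t)+(x_t^i-y_t)^\top S_k\mu_t^i+n_k^\top\mu_t^i\\&+\int\big(\tfrac12|u|_{R_k}^2+\lambda_k\ln\Phi_t^i(u)\big)\Phi_t^i(u)\,du\Big]dt,\end{aligned} \tag{2}$$
where $y_t=\psi_kx_t^{(N)}$, $R_k>0$, $\lambda_k>0$, and $b_k$ is deterministic. The inner integral equals
$$\tfrac12|\mu_t^i|_{R_k}^2+\lambda_k\,\mathrm{KL}\big(\Phi_t^i\,\big|\,\mathcal N(\mu_t^i,\lambda_kR_k^{-1})\big)+\text{const}. \tag{3}$$

In an *own-state profile*, each $\Phi_t^i$ is a measurable nonanticipative functional of the path of $x^i$. The functional may depend on $i$, on $N$ and on the model. The profile is *admissible* if the closed-loop system has a solution with all $x^i,\mu^i\in L^2_\rho$.

### 2.2 Infinite Populations and Mean Field Consistency

**Assumption 1.** For each $k$, the equation
$$\rho\Pi_k=\Pi_kA_k+A_k^\top\Pi_k-(\Pi_kB_k+S_k)R_k^{-1}(B_k^\top\Pi_k+S_k^\top)+Q_k$$
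has a symmetric solution for which $\hat A_k=A_k+B_kL_k$ is $\rho$-stable, where $L_k=-R_k^{-1}(B_k^\top\Pi_k+S_k^\top)$.

With $\bar y^k=\psi_k\sum_l\pi_l\bar x^l$, the consistency equations are
$$\begin{aligned}\dot{\bar x}^k&=A_k\bar x^k+B_k\bar\mu^k+\textstyle\sum_l\pi_l(F_k\bar x^l+H_k\bar\mu^l)+b_k,\qquad\bar x_0^k=\xi_k,\\ \dot{\bar p}^k&=(\rho I-A_k^\top)\bar p^k-Q_k(\bar x^k-\bar y^k)-S_k\bar\mu^k-\eta_k,\\ R_k\bar\mu^k&=-B_k^\top\bar p^k-S_k^\top(\bar x^k-\bar y^k)-n_k.\end{aligned} \tag{4}$$
These are the equations of [5], whose offset term is $\bar p^k-\Pi_k\bar x^k$.

**Assumption 2.** System (4) has a solution that is $O(e^{\beta t})$ for some $\beta<\rho/2$.

Assumptions 1 and 2 follow from the hypotheses of [5] and are in force throughout. We fix one solution of (4); it need not be unique. The limiting optimal control distribution derived in [5] is
$$\mathcal N\big(\mu_k^*(t,x),\lambda_kR_k^{-1}\big),\qquad\mu_k^*(t,x)=\bar\mu_t^k+L_k(x-\bar x_t^k). \tag{5}$$
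The limiting state of agent $i$ is $x^{i,*}=\bar x^k+X^{i,*}$, where
$$dX^{i,*}=\hat A_kX^{i,*}dt+D_kdw^i,\qquad X^{i,*}_0=x_0^i-\xi_k.$$
Its limiting mean action is $\mu^{i,*}_t=\mu_k^*(t,x_t^{i,*})$.

### 2.3 Fluctuations and $\epsilon$-Nash Equilibria

For any policies, put $X^i=x^i-\bar x^k$ and define the *correction* $v_t^i=\mu_t^i-\mu_k^*(t,x_t^i)$. Let $z^k$ and $\bar v^k$ be the averages of $X^i$ and $v^i$ over type $k$. The error in the population averages is
$$\zeta=(\zeta^x,\zeta^\mu):=(x^{(N)},\mu^{(N)})-\sum_k\pi_k(\bar x^k,\bar\mu^k)=\sum_k\pi_k^N(z^k,L_kz^k+\bar v^k)+\zeta^0,$$
where $\zeta^0$ is deterministic and $|\zeta_t^0|\le C\delta_Ne^{\beta t}$. From (1) and (4),
$$dX^i=(\hat A_kX^i+B_kv^i+F_k\zeta^x+H_k\zeta^\mu)dt+D_kdw^i, \tag{6}$$
$$dz=(M^Nz+\mathcal B^N\bar v+f^N)dt+dW^N. \tag{7}$$
Here $f^N$ is deterministic with $|f_t^N|\le C\delta_Ne^{\beta t}$, and the $k$th block of $W^N$ is the average of $D_kw^i$ over type $k$. The matrices $M^N,\mathcal B^N$ are obtained by putting $\pi^N$ in place of $\pi$ in the block matrices
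$$M_{kl}=\mathbf 1_{k=l}\hat A_k+\pi_l(F_k+H_kL_l),\qquad\mathcal B_{kl}=\mathbf 1_{k=l}B_k+\pi_lH_k .$$

**Remark 1.** The matrix $\bar A$ assumed $\rho$-stable in [5] equals $M+\mathcal B\,[\pi_lR_k^{-1}S_k^\top\psi_k]_{kl}$. Thus $\bar A=M$ when all $S_k^\top\psi_k$ vanish. The extra term comes from the precomputed mean field and does not act on fluctuations. It is therefore $M$ that governs the finite game; see Section 5.

We attach three numbers to an admissible own-state profile.

- The *distance* to the limiting equilibrium is $\mathcal E=N^{-1}\sum_i(\|x^i-x^{i,*}\|^2+\|\mu^i-\mu^{i,*}\|^2)$.
- The *influence* $\iota$ is the least constant with the following property. If one agent replaces the process $v^i$ by $v^i+d$ with $d\in L^2_\rho$, and the others keep their rules, then the system has a unique solution, this solution lies in $L^2_\rho$, and $\zeta$ changes by at most $\iota\|d\|$ in norm. If there is no such constant, $\iota=\infty$.
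- For $\iota<\infty$, the *Nash gap* $\Gamma$ is the supremum of the cost reductions available to a single agent. The deviating agent may use any $\mathbb F$-progressive control distribution under which its state and mean action lie in $L^2_\rho$.

The $X^{i,*}$ are independent and centred, and $\hat A_k$ is $\rho$-stable. Hence
$$\begin{gathered}\|x^i-x^{i,*}\|+\|\mu^i-\mu^{i,*}\|\le C(\|v^i\|+\|\zeta\|),\\ N^{-1}\textstyle\sum_i\|v^i\|^2\le C\mathcal E,\qquad\|z\|^2+\|\zeta\|^2\le C(\mathcal E+s).\end{gathered} \tag{8}$$

Let $\alpha$ be the largest real part of an eigenvalue of $M$, and let $\nu$ be the largest size of a Jordan block with that real part. Then $|e^{Mt}|\asymp g(t):=(1+t)^{\nu-1}e^{\alpha t}$.

If $\alpha\ge\rho/2$, define $T=T_N$ by $s\,g(T)^2=1$. Otherwise put $T=\infty$. Our rate is
$$\epsilon_N:=s\int_0^Te^{-\rho t}g(t)^2dt+e^{-\rho T}\asymp\begin{cases}s,&\alpha<\rho/2,\\ s\,|\ln s|^{2\nu-1},&\alpha=\rho/2,\\ \big(s\,|\ln s|^{2\nu-2}\big)^{\rho/(2\alpha)},&\alpha>\rho/2.\end{cases} \tag{9}$$

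For $0\le u\le t$ we have
$$g(t-u)g(u)\le(1+t-u)^{\nu-1}g(t). \tag{10}$$
When $\alpha\ge\rho/2$ we also have $\delta_N(1+T)^\nu\to0$. Duhamel's formula and (10) then give $|e^{M^Nt}-e^{Mt}|=o(g(t))$ uniformly on $[0,T]$. Thus, for large $N$,
$$cg(t)\le|e^{M^Nt}|\le Cg(t),\qquad0\le t\le T. \tag{11}$$

## 3 Exploratory LQG MFGs without Mean Field Stability

### 3.1 Decentralized Stabilization

Let $\mathcal B_k$ be the $k$th block column of $\mathcal B$, and let $\mathcal R_k$ be the reachable subspace of $(M,\mathcal B_k)$. Let $\mathcal O_k$ be the subspace unobservable by type $k$, that is, the largest $M$-invariant subspace of $\{z:z^k=0\}$. For $\mathcal S\subset\mathfrak K$ put
$$\mathcal R_{\mathcal S}=\sum_{k\in\mathcal S}\mathcal R_k,\qquad\mathcal O_{\mathcal S}=\bigcap_{k\in\mathcal S}\mathcal O_k,$$
with $\mathcal O_\emptyset=\mathbb R^{nK}$.

Draw an edge $k\to l$ if $\mathcal R_k\not\subset\mathcal O_l$, so that type $l$ can notice the actions of type $k$. Call $\mathcal S$ *closed* if no edge leaves it. In that case $\mathcal R_{\mathcal S}\subset\mathcal O_{\mathcal S^c}$.

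**Assumption 3.** For every closed $\mathcal S$, the map induced by $M$ on $\mathcal O_{\mathcal S^c}/\mathcal R_{\mathcal S}$ is $\rho$-stable.

This is a version of the absence of unstable quotient fixed modes [7].

**Remark 2.** Assumption 3 holds if $M$ is $\rho$-stable. It also holds if the graph is strongly connected, for instance if $K=1$, and (4) has an $L^2_\rho$ solution for every $\xi\in\mathbb R^{nK}$. In that case only $\mathcal S=\mathfrak K$ needs checking. The difference of the solutions starting from $\xi$ and from $0$ equals $e^{Mt}\xi$ modulo $\mathcal R_{\mathfrak K}$. It lies in $L^2_\rho$ for every $\xi$, which gives the required stability.

Given $T<\infty$, a period $\tau$ and bounded kernels $\kappa_k$, put $t_j=T+j\tau$ and
$$(\mathcal K_ky)_t=\int_{t_j}^t\kappa_k(t-t_j,u-t_j)\,y_u\,du,\qquad t_j\le t<t_{j+1}.$$
These operators are bounded on $L^2_\rho$, uniformly in $T$. Let $\mathcal K=\operatorname{diag}(\mathcal K_k)$.

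**Lemma 1 (Simultaneous Stabilization).** Under Assumption 3 there are $\tau$ and $\kappa_k$, independent of $N$ and $T$, with the following property. Let $(\mathsf A,\mathsf B,\mathsf K)$ be one of the triples $(\hat A_k,B_k,\mathcal K_k)$, or $(M^N,\mathcal B^N,\mathcal K)$ with $N$ large. Let $W$ be a Wiener process with covariance $\Sigma$. Then the solution of
$$dy=(\mathsf Ay+\mathsf B\mathsf Ky+f)dt+dW,\qquad y_T=0,$$
satisfies
$$\|y\|^2+\|\mathsf Ky\|^2\le C(\|f\|^2+e^{-\rho T}\operatorname{tr}\Sigma),$$
with norms taken over $[T,\infty)$.

*Proof.* Consider first $\dot z=Mz+\sum_k\mathcal B_ku^k$. By a *local law* we mean one in which each $u^k$ is an integral of the past of $z^k$ against a bounded kernel.

Order the strongly connected components $\mathcal C_1,\dots,\mathcal C_q$ so that each $\mathcal S_l=\mathcal C_1\cup\dots\cup\mathcal C_l$ is closed. Put $\mathcal V_l=\mathcal O_{\mathcal S_l^c}$ and $\mathcal W_l=\mathcal V_{l-1}+\mathcal R_{\mathcal C_l}$. This gives $M$-invariant subspaces
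$$0=\mathcal V_0\subset\mathcal W_1\subset\mathcal V_1\subset\dots\subset\mathcal W_q\subset\mathcal V_q=\mathbb R^{nK}.$$
Since $\mathcal R_{\mathcal S_l}\subset\mathcal W_l$, the matrix $M$ is $\rho$-stable on $\mathcal V_l/\mathcal W_l$.

Suppose $z_0\in\mathcal V_l$. Under any local law the types outside $\mathcal S_l$ observe zero and apply zero. Hence $z_t=e^{Mt}z_0$ modulo $\mathcal R_{\mathcal S_l}$. Every local law therefore preserves all the subspaces above and acts as $e^{Mt}$ on $\mathcal V_l/\mathcal W_l$.

We next build a local law that sends $\mathcal W_l$ into $\mathcal V_{l-1}$ in finite time. Only the types in $\mathcal C_l$ act. They use two operations.

- *Listening.* During a unit interval with all inputs off, type $k$ determines $z$ modulo $\mathcal O_k$ from $z^k$, by the observability Gramian.
- *Sending.* For an edge $k\to k'$, fix a continuous input of type $k$ that moves $0$ to a point of $\mathcal R_k\setminus\mathcal O_{k'}$ in unit time. Type $k$ sends a real number by applying that multiple of this input. Type $k'$ recovers the number by listening before and after.

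Since $\mathcal C_l$ is strongly connected, a fixed finite schedule of these operations gives every type in $\mathcal C_l$ the value of $z_0$ modulo $\mathcal O_k$, for all $k\in\mathcal C_l$. Each of these types then knows all inputs used so far. It therefore knows the current state modulo $\mathcal O_{\mathcal C_l}$.

If $z_0\in\mathcal W_l$, the current state lies in $\mathcal W_l$. As $\mathcal W_l\cap\mathcal O_{\mathcal C_l}=\mathcal V_{l-1}$, that state is known modulo $\mathcal V_{l-1}$. As $\mathcal W_l=\mathcal V_{l-1}+\mathcal R_{\mathcal C_l}$, inputs depending linearly on this knowledge steer it into $\mathcal V_{l-1}$ in unit time. Extend these inputs linearly to all other data. Every input used is a finite sum of bounded functions of time multiplied by integrals of past observations, so this is a local law.

Run the $q$ laws in succession, each with fresh memory, for a total time $\tau_0$. Then apply zero until time $\tau$. This defines the kernels $\kappa_k$.

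The one-period transition matrix is zero on each $\mathcal W_l/\mathcal V_{l-1}$ and equals $e^{M\tau}$ on each $\mathcal V_l/\mathcal W_l$. Its spectral radius is thus below $e^{\rho\tau/2}$ for every $\tau\ge\tau_0$. For $(\hat A_k,B_k,\mathcal K_k)$, the transition matrix is $e^{\hat A_k(\tau-\tau_0)}$ times a fixed matrix. Fix $\tau$ so large that its norm is below $e^{\rho\tau/2}$.

In each case the transition matrix $U$ is such that $e^{-\rho\tau/2}U$ is a strict contraction in some norm. By continuity this remains true, uniformly, for $(M^N,\mathcal B^N)$ with $N$ large. Let
$$I_j=\int_{t_j}^{t_{j+1}}|f|\,dt+\sup_{[t_j,t_{j+1}]}|W-W_{t_j}|.$$
Gronwall's lemma gives $|y_{t_{j+1}}-Uy_{t_j}|\le CI_j$ and $\sup_{[t_j,t_{j+1}]}|y|\le C(|y_{t_j}|+I_j)$. Young's convolution inequality for sequences completes the proof. $\square$

### 3.2 Cost of a Deviation

Regard $(v^i,\zeta)$ as free inputs in (6). Let $\mathcal J_i(v^i,\zeta)$ be the cost (2) without the KL term of (3), and let $\gamma^i\in L^2_\rho$ be its gradient in $v^i$.

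**Lemma 2 (Nash Gap and Gradient).** We have $\gamma^i=R_kv^i+\mathcal T_k\zeta$, where $\mathcal T_k$ is linear and $\|\mathcal T_k\|\le C$. Put $\Lambda_i=1+\|v^i\|+\|\zeta\|$. There is $\iota_0>0$ such that every admissible profile with $\iota\le\iota_0$ satisfies
$$\Gamma\le C\max_i(\|\gamma^i\|^2+\iota^2\Lambda_i^2),\qquad\|\gamma^i\|^2\le C(\Gamma+\iota^2\Lambda_i^2). \tag{12}$$

*Proof.* By (6) and Assumption 1, $(x^i,\mu^i)$ is a continuous affine function of $(v^i,\zeta)$. So $\mathcal J_i$ is a quadratic functional whose coefficients are bounded uniformly in $N$.

Take $\zeta=0$. By the Riccati equation, $p=\bar p^k+\Pi_kX^{i,*}$ satisfies the last two equations of (4) with $(x^{i,*},\mu^{i,*})$ in place of $(\bar x^k,\bar\mu^k)$, up to a martingale term. Integration by parts against $p$ shows that the term linear in $v^i$ vanishes. Completing the square with $\Pi_k$ shows that the quadratic term is $\frac12\langle v^i,R_kv^i\rangle$. The boundary terms vanish along a sequence of times because all processes lie in $L^2_\rho$. Hence
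$$\mathcal J_i(v,\zeta)=\tfrac12\langle v,R_kv\rangle+\langle v,\mathcal T_k\zeta\rangle+\mathcal J_i(0,\zeta).$$

A deviation changes $v^i$ by some $d\in L^2_\rho$ and changes $\zeta$ by at most $\iota\|d\|$. For $\iota\le1$, the resulting change in $\mathcal J_i$ is
$$\langle\gamma^i,d\rangle+\tfrac12\langle d,R_kd\rangle+O\big(\iota\|d\|(\Lambda_i+\|d\|)\big).$$
Take $d=-R_k^{-1}\gamma^i$ and a Gaussian density with covariance $\lambda_kR_k^{-1}$, for which the KL term is zero. For small $\iota$ this gives the second inequality in (12).

The first inequality is asserted, and used, only for profiles that are Gaussian with covariance $\lambda_kR_k^{-1}$. For these the KL term vanishes, and it is nonnegative for any deviation. Minimizing the expression above over $\|d\|$ gives the bound. $\square$

### 3.3 $\epsilon$-Nash Property

The agents follow (5) until time $T$. After that they apply the stabilizer to the part of their state that was not predicted at time $T$:
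$$\begin{gathered}\Phi_t^{i,N}=\mathcal N\big(\mu_k^*(t,x_t^i)+v_t^i,\ \lambda_kR_k^{-1}\big),\\ v_t^i=\mathbf 1_{t\ge T}(\mathcal K_k\tilde X^i)_t,\qquad\tilde X_t^i=X_t^i-e^{\hat A_k(t-T)}X_T^i .\end{gathered} \tag{13}$$
This is an own-state profile. For $\alpha<\rho/2$ it is exactly (5).

**Theorem 1 ($\epsilon$-Nash Property).** Under Assumptions 1–3 and for all large $N$, the profile (13) is admissible and
$$\Gamma+\mathcal E+\iota^2\le C\epsilon_N,$$
with $\epsilon_N\to0$ given by (9). In particular, for every $i$,
$$J_i^N(\Phi^{i,N},\Phi^{-i,N})\le\inf_{\Phi^i}J_i^N(\Phi^i,\Phi^{-i,N})+C\epsilon_N,$$
where the infimum is over the full-information deviations of Section 2.3.

*Proof.* All closed-loop equations below are linear with bounded kernels, so they have unique solutions.

If $\alpha<\rho/2$, then $v^i=0$ and $M^N$ is $\rho$-stable uniformly for large $N$. Equation (7) gives $\|\zeta\|^2\le Cs$ and $\iota\le C/N$. The claim follows from (8) and (12). From now on let $\alpha\ge\rho/2$.

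*Part (i): distance.* For $t\le T$, (7) and (11) give $\mathbb E|z_t|^2\le Cs\,g(t)^2$. Therefore
$$\|z\mathbf 1_{t<T}\|^2+e^{-\rho T}\mathbb E|z_T|^2\le C\epsilon_N .$$

Let $\hat A=\operatorname{diag}(\hat A_k)$. For $t\ge T$, the type averages of the $\tilde X^i$ form the vector $\tilde z_t=z_t-e^{\hat A(t-T)}z_T$, and $\bar v=\mathcal K\tilde z$. Thus $\tilde z_T=0$ and
$$d\tilde z=\big(M^N\tilde z+\mathcal B^N\mathcal K\tilde z+(M^N-\hat A)e^{\hat A(t-T)}z_T+f^N\big)dt+dW^N. \tag{14}$$
Lemma 1 gives $\|z\|^2+\|\bar v\|^2\le C\epsilon_N$, and hence $\|\zeta\|^2\le C\epsilon_N$.

The process $\tilde X^i$ solves (6) on $[T,\infty)$ and starts from zero. A second use of Lemma 1 gives
$$\|v^i\|^2\le C(\|\zeta\|^2+e^{-\rho T})\le C\epsilon_N.$$
By (8), the profile is admissible and $\mathcal E\le C\epsilon_N$.

*Part (ii): influence.* Let agent $i$, of type $k$, add $d$ to its correction. Denote the resulting changes by primes. Before time $T$,
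$$|z_t'|\le\frac CN\int_0^tg(t-u)|d_u|\,du .$$
Since $N^{-2}\int_0^Te^{-\rho t}g^2dt\le\epsilon_N/N$, the Young and Cauchy–Schwarz inequalities give
$$\|z'\mathbf 1_{t<T}\|^2+e^{-\rho T}\mathbb E|z_T'|^2\le C(1+T)N^{-1}\epsilon_N\|d\|^2 .$$

After time $T$, put $\tilde d=d-\mathcal K_k(\tilde X^i)'$. Then $\tilde z'$ solves (14) with $z_T'$ in place of $z_T$, with no noise, and with $\mathcal B_k^N\tilde d/N_k$ in place of $f^N$. By (6), $\|\tilde d\|\le C(\|d\|+\|\zeta'\|)$. Lemma 1 now yields
$$\|\zeta'\|^2\le C(1+T)N^{-1}\epsilon_N\|d\|^2+CN^{-2}(\|d\|^2+\|\zeta'\|^2).$$

All maps involved are causal. The estimate therefore holds on each finite horizon, where the last term is finite and can be absorbed. Since $T=O(\ln N)$, we obtain $\|\zeta'\|^2\le C\epsilon_N\|d\|^2$. By (6) and Lemma 1, all individual processes remain in $L^2_\rho$. Hence $\iota^2\le C\epsilon_N$.

*Part (iii): Nash gap.* By Part (i), $\|\gamma^i\|^2\le C\epsilon_N$ and $\Lambda_i\le C$. The profile is Gaussian with covariance $\lambda_kR_k^{-1}$, so the first inequality in (12) gives $\Gamma\le C\epsilon_N$. $\square$

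## 4 Limits of Own-State Information

In this section we assume $D_kD_k^\top>0$ for all $k$.

We use the likelihood formula for processes of diffusion type [14, Chapter 7]. Let $dY=h(u,Y)du+dW$, where $h$ is nonanticipative, $W$ has invertible covariance $\Sigma$, and $\int_0^t|h|^2du<\infty$ almost surely. Given the initial data, the law of $Y$ on $[0,t]$ is absolutely continuous with respect to the driftless law. Its density is
$$\exp\Big(\int_0^th^\top\Sigma^{-1}dY-\tfrac12\int_0^th^\top\Sigma^{-1}h\,du\Big) \tag{15}$$
on the paths where $\int_0^t|h|^2du<\infty$, and zero elsewhere.

### 4.1 Necessity of Assumption 3

**Theorem 2 (Necessity).** If $\pi^N=\pi$ and Assumption 3 fails, then no own-state profile is admissible.

*Proof.* Let $\mathcal S$ violate Assumption 3, and put $\mathcal V=\mathcal O_{\mathcal S^c}$ and $\mathcal R=\mathcal R_{\mathcal S}$. Suppose that some own-state profile is admissible. Write $W^N=W^1+W^2$ with independent Wiener processes, where $W^2$ is nondegenerate in $\mathcal V$ and $W^1$ is nondegenerate in a complement of $\mathcal V$.

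Let $Y$ consist of $z$ modulo $\mathcal V$ and of the differences $X^i-z^k$ for agents of types $k\notin\mathcal S$. For these types $z^k$ vanishes on $\mathcal V$. So $Y$ determines the states of these agents, and hence their corrections.

The inputs of the types in $\mathcal S$ lie in $\mathcal R\subset\mathcal V$. By (6) and (7), the drift of $Y$ is therefore a functional of $Y$ alone. The noise of $Y$ is nondegenerate on the linear space where $Y$ takes values, and is independent of $W^2$. Apply (15) to $(Y,W^2)$. The density depends only on $Y$, so $W^2$ is independent of $Y$ and the initial states.

The process $W^1$ is a functional of $Y$. Thus, modulo $\mathcal R$, $z_t$ is the sum of $\int_0^te^{M(t-u)}dW_u^2$ and an independent term. Since $M$ has an eigenvalue with real part at least $\rho/2$ on $\mathcal V/\mathcal R$, we get $\mathbb E|z_t|^2\ge c\int_0^te^{\rho u}du$. Hence $\|z\|=\infty$, a contradiction. $\square$

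### 4.2 Optimality of the Rate

Fix an admissible own-state profile and take two independent copies of the whole population. Let $\Delta$ denote the difference between the two copies. Let $|\cdot|_t$ and $(\cdot,\cdot)_t$ be the undiscounted norm and inner product of $L^2(0,t)$, and put
$$V_t=|\Delta\bar v|_t,\qquad G_t^2=|\Delta z|_t^2+V_t^2 .$$
The next lemma shows that small corrections account for only a small fraction of the population's fluctuation. It needs no regularity of the rules.

**Lemma 3 (Exchange Inequality).** If $\mathcal E\le1$, $0<r\le1$ and $Nr^2\ge e^{\rho t}$, then
$$\mathbb E\frac{V_t^2}{r^2+G_t^2}\le C\big(\mathcal Ee^{\rho t}\big)^{1/2}\big(1+\ln(1/r)\big)^{1/2}.$$

*Proof.* Work on the path space of the two populations up to time $t$. Let $Z$ be the density (15) of their joint law with respect to the driftless law $\mathbb W$. Fix an agent $i$ of type $k$, and let $\sigma$ exchange the paths of its two copies. Then $\sigma$ preserves $\mathbb W$. Put $U_i^2=|\Delta X^i|_t^2+|\Delta v^i|_t^2$.

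Compare the drifts under the laws with densities $Z$ and $Z\circ\sigma$. The terms $\hat A_{k(j)}X^j+B_{k(j)}v^j$ agree for every agent $j$, because each rule reads only that agent's path. For $j\ne i$, the coupling terms differ by at most $CN^{-1}(|\Delta X^i|+|\Delta v^i|)$. For the two copies of agent $i$, they differ by at most that amount plus $C|\Delta\zeta|$.

By (15), almost surely
$$\frac{Z\circ\sigma}{Z}=\exp\big(\mathfrak m_t-\tfrac12[\mathfrak m]_t\big),\qquad[\mathfrak m]_u\le C(G_u^2+U_i^2/N)\quad(u\le t),$$
where $\mathfrak m$ is a continuous local martingale starting from zero.

Let $\varphi=(1-Z\circ\sigma/Z)^+$. Then $\varphi^2\le2\mathfrak m_t^2+[\mathfrak m]_t$. Stopping when $G_u$ exceeds a level $\ell$ gives
$$\mathbb E[\varphi^2\mathbf 1_{G_t\le\ell}]\le C(\ell^2+\mathbb EU_i^2/N).$$
Also $(r^2+G_t^2)^{-1}\le1+4\sum_\ell\ell^{-2}\mathbf 1_{G_t\le\ell}$, where $\ell$ runs over $r,2r,4r,\dots$ up to $2$. Therefore
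$$\mathbb E\frac{\varphi^2}{r^2+G_t^2}\le C\Big(1+\ln\frac1r+\frac{\mathbb EU_i^2}{Nr^2}\Big). \tag{16}$$

Put $\chi=\Delta\bar v/(r^2+G_t^2)$, so that $|\chi|_t\le(r^2+G_t^2)^{-1/2}$. The map $y\mapsto y/(r^2+|y|^2)$ is $r^{-2}$-Lipschitz on any Hilbert space. The exchange moves $(\Delta z,\Delta\bar v)$ by $2U_i/N_k$. Hence
$$|\chi-\chi\circ\sigma|_t\le\frac{2U_i}{N_kr^2}.$$

Split $Z=\min(Z,Z\circ\sigma)+\varphi Z$. The first part is invariant under $\sigma$, whereas $\Delta v^i$ changes sign. Consequently
$$\begin{aligned}\mathbb E(\chi^k,\Delta v^i)_t&=\tfrac12\int(\chi^k-\chi^k\circ\sigma,\Delta v^i)_t\min(Z,Z\circ\sigma)\,d\mathbb W+\mathbb E\big[\varphi\,(\chi^k,\Delta v^i)_t\big]\\&\le\big(\mathbb E|\Delta v^i|_t^2\big)^{1/2}\bigg[\frac{(\mathbb EU_i^2)^{1/2}}{N_kr^2}+\Big(\mathbb E\frac{\varphi^2}{r^2+G_t^2}\Big)^{1/2}\bigg].\end{aligned}$$

Divide by $N_k$ and sum over all agents. The left side becomes $\mathbb E[V_t^2/(r^2+G_t^2)]$. By (8) and $\mathcal E\le1$,
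$$N^{-1}\sum_i\mathbb E|\Delta v^i|_t^2\le C\mathcal Ee^{\rho t},\qquad N^{-1}\sum_i\mathbb EU_i^2\le Ce^{\rho t}\le CNr^2 .$$
The Cauchy–Schwarz inequality and (16) finish the proof. $\square$

Eliminating $\bar\mu$ from (4) leaves a linear system for $(\bar x,\bar p)$ with a $2nK\times2nK$ matrix $\mathcal H$. Call the limiting game *regular* if two conditions hold:

- $\mathcal H$ has $nK$ eigenvalues strictly on each side of the line $\operatorname{Re}=\rho/2$;
- its $\rho$-stable subspace is a graph $\{(x,Px):x\in\mathbb R^{nK}\}$.

This is the usual invariant-subspace condition for unique solvability; compare [3].

**Theorem 3 (Lower Bounds).** Let $\alpha\ge\rho/2$ and $\delta_N=O(N^{-1/2})$. For all large $N$, every admissible own-state profile satisfies:

(i) $\mathcal E\ge c\,\epsilon_N$;

(ii) $\Gamma+\iota^2\ge c\,\epsilon_N$, provided the limiting game is regular.

*Proof. Part (i).* Here $s\asymp1/N$ and $s=o(\epsilon_N)$. We may assume $\mathcal E\le c_1\epsilon_N\le1$, where $c_1\in(0,1]$ is chosen below.

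Put $r_t=s^{1/2}g(t)$. For $t\le T$ we have
$$r_t\le1,\qquad Nr_t^2\ge e^{\rho t},\qquad\ln(1/r_t)\le C(T-t).$$
Let $T'=\lfloor T\rfloor$ if $\alpha>\rho/2$, and $T'=\lfloor T/2\rfloor$ if $\alpha=\rho/2$.

The difference $\Delta z$ solves (7) with inputs $\Delta\bar v$ and $\Delta W^N$, and without $f^N$. Let $z^\circ$ solve the same equation, from the same initial value, with $\Delta\bar v$ replaced by zero. By (11), $\mathbb E|z^\circ|_t^2\le Cr_t^2$.

For $1\le t\le T$, the noise on $[0,1]$ contributes to $z^\circ_t$ an independent Gaussian term. By (11), this term has variance at least $cr_t^2$ in some direction. Hence there is $c_0>0$ with
$$\mathbb P(|z_t^\circ|\ge2c_0r_t)\ge\tfrac34,\qquad1\le t\le T. \tag{17}$$

We now show that $\Delta z$ stays close to $z^\circ$. For $\theta\in(0,\frac12]$, put $\theta_l=\theta e^{-\rho(T'-l)/8}$ and
$$\Omega_0=\{V_l\le\theta_l(r_l+G_l)\text{ for }l=1,\dots,T'\}.$$
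On $\Omega_0$ we have $V_l\le2\theta_l(r_l+|\Delta z|_l)$. For $t\in[j-1,j]$ with $j\le T'$, variation of constants and (11) give
$$|\Delta z_t-z_t^\circ|\le C\sum_{l\le j}g(j-l)V_l .$$

Let $\Upsilon=\sup_{t\le T'}|\Delta z_t-z_t^\circ|/r_t$, which is finite. Then $|\Delta z|_l\le|z^\circ|_l+C\Upsilon r_l$. Using (10), we obtain on $\Omega_0$
$$\Upsilon\le\Xi+C\theta\Upsilon,\qquad\Xi:=C\sum_{l\le T'}(1+T'-l)^{\nu-1}\theta_l\Big(1+\frac{|z^\circ|_l}{r_l}\Big).$$
Since $\mathbb E\Xi\le C\theta$, we can fix $\theta$, independently of $N$ and of the profile, so that
$$\mathbb P(\Omega_0\cap\{\Upsilon>c_0\})\le\tfrac14. \tag{18}$$

Lemma 3 and Markov's inequality give
$$\mathbb P(\Omega_0^c)\le C\sum_{l\le T'}\theta_l^{-2}(\mathcal Ee^{\rho l})^{1/2}(1+T-l)^{1/2}\le C\theta^{-2}\big(\mathcal Ee^{\rho T'}(1+T-T')\big)^{1/2}.$$
If $\alpha>\rho/2$, then $\epsilon_N\asymp e^{-\rho T}$, and the right side is at most $1/4$ for small $c_1$. If $\alpha=\rho/2$, then $e^{\rho T'}\le s^{-1/2}$, and the right side tends to zero.

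Together with (17) and (18), this shows that $\mathbb P(|\Delta z_t|\ge c_0r_t)\ge1/4$ for $1\le t\le T'$. By (8) and (9),
$$C(\mathcal E+s)\ge\|\Delta z\|^2\ge c\,s\int_1^{T'}e^{-\rho t}g(t)^2dt\ge c\,\epsilon_N .$$
Since $s=o(\epsilon_N)$, claim (i) follows.

*Part (ii).* We may assume that $\iota$ is below a small fixed constant. By (i), it is enough to prove
$$\mathcal E\le C(\Gamma+\iota^2+s). \tag{19}$$

We use the following fact. Suppose all eigenvalues of a matrix $E$ have real part above $\rho/2$, and $f\in L^2_\rho$. Then the equation $d\omega=(E\omega+f)dt+d\mathfrak m$, with $\mathfrak m$ a martingale, has exactly one solution in $L^2_\rho$, and
$$\omega_t=-\mathbb E\Big[\int_t^\infty e^{-E(u-t)}f_u\,du\,\Big|\,\mathcal F_t\Big],\qquad\|\omega\|\le C\|f\|. \tag{20}$$
This follows from variation of constants and Young's inequality.

Hold fixed the process $\zeta$ generated by the profile. For each type consider
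$$\begin{aligned}de_k&=(A_ke_k+B_ka_k+F_k\zeta^x+H_k\zeta^\mu)dt,\qquad e_k(0)=0,\\ dq_k&=\big((\rho I-A_k^\top)q_k-Q_k(e_k-\psi_k\zeta^x)-S_ka_k\big)dt+d\mathfrak m_k,\\ R_ka_k&=-B_k^\top q_k-S_k^\top(e_k-\psi_k\zeta^x).\end{aligned} \tag{21}$$
The substitution $q_k=\Pi_ke_k+\omega_k$ reduces the second equation to the one solved by (20), with $E=\rho I-\hat A_k^\top$ and $f$ linear in $\zeta$. The first equation then has the $\rho$-stable matrix $\hat A_k$. So (21) has a solution with norm at most $C\|\zeta\|$.

Integration by parts against $q_k$ shows that $a_k-L_ke_k$ is the stationary point of $\mathcal J_i(\cdot,\zeta)$. Hence $v^i-(a_k-L_ke_k)=R_k^{-1}\gamma^i$, and (6) gives
$$\|x^i-x^{i,*}-e_k\|+\|\mu^i-\mu^{i,*}-a_k\|\le C\|\gamma^i\| . \tag{22}$$
Put $\bar\gamma^2=N^{-1}\sum_i\|\gamma^i\|^2$. Averaging (22) over the agents yields
$$\zeta=\sum_k\pi_k(e_k,a_k)+\varrho,\qquad\|\varrho\|\le C(\bar\gamma+s^{1/2}+\delta_N\|\zeta\|).$$

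Insert this expression for $\zeta$ into (21) and eliminate $a$. We get
$$d(e,q)=\big(\mathcal H(e,q)+f\big)dt+(0,d\mathfrak m),\qquad\|f\|\le C\|\varrho\|.$$
By regularity, $q-Pe$ solves an equation to which (20) applies. Given $q-Pe$, the process $e$ solves a $\rho$-stable forward equation. Thus $\|e\|+\|q\|+\|a\|\le C\|\varrho\|$.

For large $N$ it follows that $\|\zeta\|^2\le C(\bar\gamma^2+s)$. By (22), $\mathcal E\le C(\bar\gamma^2+s)$. Finally, the second inequality in (12) and (8) give $\bar\gamma^2\le C(\Gamma+\iota^2(1+\mathcal E))$. For small $\iota$ this proves (19). $\square$

## 5 An Example

Take $K=n=m=1$, $\rho=2$, $A=2$, $B=R=S=D=1$, $Q=5$, $H=0$, $F\ge0$ and $\psi=-F$. Let $b$ and the linear cost terms vanish, and let the initial states be Gaussian. Then
$$\Pi=2,\qquad\hat A=-1,\qquad M=F-1,\qquad\mathcal H=\begin{pmatrix}1&-1\\-4(1+F)&1\end{pmatrix}.$$
The eigenvalues of $\mathcal H$ are $1\pm2\sqrt{1+F}$. The limiting game is regular, and (4) has a unique bounded solution for every initial mean. The matrix $\bar A$ of Remark 1 equals $-1$, so all the assumptions of [5] hold.

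Suppose the agents apply (5) to their observed states at all times. Then $dz=(F-1)z\,dt+dW^N$, so $\|z\|=\infty$ when $F\ge2$. Up to a constant, the running cost averaged over the agents is at least $2(1+F)^2|x^{(N)}|^2$. By symmetry, every agent has infinite cost for every $N$. Stability of $\bar A$ is thus not sufficient for the finite-population costs to converge.

Assumption 3 holds for all $F$, and Theorem 1 applies with
$$\epsilon_N\asymp\begin{cases}N^{-1},&F<2,\\ N^{-1}\ln N,&F=2,\\ N^{-1/(F-1)},&F>2.\end{cases}$$
For $F\ge2$ these orders are optimal in the sense of Theorem 3. Every exponent in $(0,1)$ occurs.

## 6 Concluding Remarks

With nondegenerate noise and exact type proportions, Theorems 1 and 2 give a dichotomy. If Assumption 3 fails, no own-state profile keeps the population square integrable. If it holds, every limiting equilibrium covered by Assumption 2 is approximated by Gaussian own-state $\epsilon$-Nash equilibria. The constants do not depend on the $\lambda_k$. Deleting the entropy term gives the same results for classical LQG MFGs.

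The lower bounds have two limitations. First, they concern agents who observe their states but not their noises, since an agent who sees both can read the coupling term off (1). Second, Theorem 3(ii) bounds the Nash gap alone only when $\iota^2$ is small compared with $\epsilon_N$. We do not know whether profiles that react strongly to a single agent can achieve a smaller Nash gap. Theorem 3(i) has no such restriction.

## References

[1] B. D. O. Anderson and J. B. Moore. Time-varying feedback laws for decentralized control. *IEEE Trans. Automat. Control*, 26, 1981.

[2] S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Related Fields*, 138, 2007.

[3] X. Chen and M. Huang. Linear-quadratic mean field control: the invariant subspace method. *Automatica*, 107, 2019.

[4] W. Cong, J. Shi and B. Wang. Linear-quadratic mean field games with common noise: a direct approach. arXiv:2508.07271.

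[5] D. Firoozi and S. Jaimungal. Exploratory LQG mean field games with entropy regularization. *Automatica*, 139:110177, 2022. arXiv:2011.12946.

[6] D. Firoozi, S. Jaimungal and P. E. Caines. Convex analysis for LQG systems with applications to major minor LQG mean-field game systems. arXiv:1810.07551.

[7] Z. Gong and M. Aldeen. Stabilization of decentralized control systems. *J. Math. Systems Estim. Control*, 7, 1997.

[8] X. Guo, R. Xu and T. Zariphopoulou. Entropy regularization for mean field games with learning. *Math. Oper. Res.*, 47, 2022.

[9] M. Huang, P. E. Caines and R. P. Malhamé. Large-population cost-coupled LQG problems with nonuniform agents: individual-mass behavior and decentralized $\epsilon$-Nash equilibria. *IEEE Trans. Automat. Control*, 52, 2007.

[10] M. Huang and X. Yang. Linear quadratic mean field games: decentralized $O(1/N)$-Nash equilibria. arXiv:2107.09168.

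[11] P. P. Khargonekar, K. Poolla and A. Tannenbaum. Robust control of linear time-invariant plants using periodic compensation. *IEEE Trans. Automat. Control*, 30, 1985.

[12] H. Kobayashi, H. Hanafusa and T. Yoshikawa. Controllability under decentralized information structure. *IEEE Trans. Automat. Control*, 23, 1978.

[13] J.-M. Lasry and P.-L. Lions. Mean field games. *Jpn. J. Math.*, 2, 2007.

[14] R. S. Liptser and A. N. Shiryaev. *Statistics of Random Processes I*. Springer, 2nd edition, 2001.

[15] J. Liu. Nash bounds for entropy-regularized linear-quadratic games with continuous types. arXiv:2611.38871.

[16] B. Wang and H. Zhang. Mean field linear quadratic control: FBSDE and Riccati equation approaches. arXiv:1904.07522.

[17] H. Wang, T. Zariphopoulou and X. Y. Zhou. Reinforcement learning in continuous time and space: a stochastic control approach. *J. Mach. Learn. Res.*, 21, 2020.
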